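# Superstatistical Noise Is Least Favourable for Learning a Balanced Mixture with Random Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it can be to learn a balanced mixture of two clouds centred at $\pm\mu\in\mathbb R^d$ when the noise distribution is arbitrary. The centroid is Gaussian and independent of the noise, the sample size is proportional to $d$, and a positive fraction of the labels is observed. Of the noise $\xi$ we assume only that $\|\xi\|^2/d$ converges in law to some $\varrho$. We prove that the Bayes-optimal test error, for a learner who knows the noise law, is asymptotically at most that of the "superstatistical" Gaussian scale mixture with variance law $\varrho$, and we compute the latter. It follows that, at fixed total variance, Gaussian noise is least favourable whenever its own Bayes error is at least $\epsilon_c\approx0.117$. This constant cannot be lowered. When all labels are observed and the noise is label-independent with $\mathbb E[\xi\xi^\top]\preceq\sigma^2I_d$, an explicit classifier meets the same guarantee without knowing the noise law.

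## 1 Introduction

Much of what is known exactly about high-dimensional classification was computed for Gaussian mixtures [2,3]. The usual reason to trust these computations on other data is Gaussian universality, the claim that only two moments matter. Adomaityte, Sicuro and Vivo [1] tested this claim on a *superstatistical* mixture, in which each sample has Gaussian noise with its own random variance $\Delta\sim\varrho$. They found that universality fails. They also observed that, in their examples with matched covariance, the Gaussian clouds were the hardest to classify. This raises a general question: if a solvable model does not predict the error on other data, does it at least bound it?

We show that the superstatistical model does, for the Bayes-optimal error on a balanced mixture with a random centroid. Among all noise laws with a given limiting distribution of the norm, it is the hardest one. Its learning curve is therefore the exact worst case over a nonparametric class, which includes discrete, sparse, strongly anisotropic and infinite-variance distributions.

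**Motivation and related works.** Universality theorems for empirical risk minimisation require one-dimensional projections of the data to be nearly Gaussian [4,5]. Beyond that regime, the estimator has been described for particular classes: elliptical data [1,6], linear factor mixtures [7], concentrated vectors [8] (see also [9]), and independent heavy-tailed entries [10]. For Bayesian low-rank estimation with *independent noise entries*, the noise acts through its Fisher information, so the Gaussian is the hardest law of a given variance [11,12]. That argument does not cover dependent coordinates, and Result 3.1 shows that its conclusion can then fail.

The Bayes error of the semi-supervised Gaussian mixture is due to Lelarge and Miolane [3]. For finitely supported $\varrho$, the superstatistical model is a heteroskedastic rank-one model of the kind studied in [13,14]. The main novelty here is thus the inequality for arbitrary noise, more than the formula it involves.

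In information theory, Lapidoth [15] showed that a known Gaussian codebook makes the power of the noise its only relevant feature for nearest-neighbour decoding. Our "codeword" $\mu$ is unknown, and must be learnt through the same noise, possibly from mostly unlabelled samples. For a known scalar binary signal, the worst noise is not Gaussian [16]. The tangent construction that defines $\epsilon_c$ is familiar from pulsed jamming [17].

Our proof borrows three tools: conditioning on a very noisy copy of a vector [18], a cavity iteration with polynomial nonlinearities [19,20], and the moment expansion used in fluctuation averaging [21].

**Our contributions.** All statements concern the model of Section 2.

- We bound the Bayes error of every noise law by that of the superstatistical model with the same radial law. No moment, independence, smoothness or concentration hypothesis is made.
- We compute the superstatistical Bayes error for every $\varrho$. In the supervised case, this corrects the expression given in [1].
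- We find the worst-case error at fixed total variance, and the best constant $\epsilon_c$ above which the Gaussian error is always the worst case.
- Under a covariance bound, we give a supervised classifier that needs no knowledge of the noise.
- We find the worst-case threshold for learning from an arbitrarily small fraction of labels.

## 2 Main result

**Dataset construction.** For each $d$, let $P_d$ be any law of a pair $(y,\xi)\in\{-1,1\}\times\mathbb R^d$ with $y$ uniform. The noise may depend on the label. Draw $\mu\sim\mathcal N(0,I_d/d)$ and, independently, i.i.d. pairs $(y_i,\xi_i)\sim P_d$. Set

$$x_i=y_i\mu+\xi_i,\qquad i=0,1,\dots,n.$$

Each training label is revealed independently with probability $\eta\in(0,1]$. We write $\tilde y_i=y_i$ if it is revealed and $\tilde y_i=0$ otherwise. We let $n/d\to\alpha\in(0,\infty)$ and assume that

$$\Delta:=\|\xi\|^2/d\quad\text{converges in law to a probability measure }\varrho\text{ on }[0,\infty).\tag{1}$$

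The superstatistical law $P_d^\varrho$ of [1] is the case $\xi=\sqrt\Delta\,g$, with $\Delta\sim\varrho$, $g\sim\mathcal N(0,I_d)$ and $y$ independent. In limiting formulas, $\Delta$ always has law $\varrho$.

**Learning task.** The Bayes-optimal error $\epsilon^{\rm BO}(P_d)$ is the smallest probability of misclassifying $y_0$, given $x_0$ and $(x_i,\tilde y_i)_{1\le i\le n}$. As usual, the rule may depend on the law $P_d$ but not on $\mu$.

**State evolution equations.** Let $\zeta\sim\mathcal N(0,1)$, with distribution function $\Phi$, and put

$$G_\eta(s)=\eta+(1-\eta)\,\mathbb E\tanh(s+\sqrt s\,\zeta).$$

The function $G_0$ equals $\mathbb E\tanh^2(s+\sqrt s\zeta)$. It is increasing and concave, with $G_0'(0)=1$ [22]. If $\mathbb E[\Delta^{-1}]<\infty$, let $q^\star\in(0,1)$ solve

$$q=\frac{\hat q(q)}{1+\hat q(q)},\qquad \hat q(q)=\alpha\,\mathbb E\Big[\frac1\Delta\,G_\eta\Big(\frac q\Delta\Big)\Big].\tag{2}$$

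The solution is unique, because

$$H(q):=(1-q)\hat q(q)-q$$

is concave on $[0,1]$, with $H(0)>0>H(1)$. If $\mathbb E[\Delta^{-1}]=\infty$, set $q^\star=1$. Finally, define

$$\mathcal E(\varrho)=\mathbb E\,\Phi\big(-\sqrt{q^\star/\Delta}\,\big).$$

**Result 2.1.** *Let $\alpha>0$ and $\eta\in(0,1]$. For every sequence $(P_d)$ satisfying (1),*

$$\limsup_{d\to\infty}\epsilon^{\rm BO}(P_d)\ \le\ \mathcal E(\varrho)\ =\ \lim_{d\to\infty}\epsilon^{\rm BO}(P_d^\varrho).$$

The upper bound is proved in Appendix A and the matching lower bound in Appendix B.

The upper bound must overcome two obstacles. First, noise such as $\pm\sqrt d\,e_j$ invalidates the central limit theorem behind state evolution. We subtract from each sample the part of its noise that can be recovered from a much noisier copy. The remainder has light-tailed projections, is asymptotically no longer than the original noise, and still carries the signal. Second, anisotropy can inflate the variance of the scores. We whiten the estimator at every step of a cavity iteration, so that a score depends on the test noise only through its length. By Jensen's inequality, whitening costs the most signal when the noise is isotropic.

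**Fully supervised case.** For $\eta=1$, Eq. (2) gives

$$\frac1{q^\star}=1+\frac1{\alpha\,\mathbb E[\Delta^{-1}]}.$$

For balanced classes, Result 2.3 of [1] has $1+\mathbb E[\Delta]\mathbb E[\Delta^{-2}]/(\alpha\mathbb E[\Delta^{-1}]^2)$ in this place. That is strictly larger unless $\Delta$ is constant. The derivation in [1] weighs each sample with a variance independent of its true one. In high dimensions the true variance can be read from $\|x_i\|^2/d$, and weighting by its inverse does better.

## 3 Applications

### 3.1 Finite-covariance case

Let $\epsilon_G=\mathcal E(\delta_{\sigma^2})$ be the Bayes error for Gaussian noise of covariance $\sigma^2I_d$. The function $\phi(v)=\Phi(-v^{-1/2})$ is convex on $[0,1/3]$ and concave afterwards. Its least concave majorant $\bar\phi$ is linear up to the maximiser $v_c$ of $\phi(v)/v$, and equals $\phi$ beyond it. Define

$$\epsilon_c=\phi(v_c)=\Phi(-t_c)\approx0.117,$$

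where $t_c\approx1.19$ solves $2\Phi(-t)=t\,\Phi'(t)$.

**Result 3.1.** *Let $\alpha>0$ and $\eta\in(0,1]$. Then*

$$\lim_{d\to\infty}\ \sup_{P_d:\ \mathbb E\|\xi\|^2\le\sigma^2d}\epsilon^{\rm BO}(P_d)=\sup_{\varrho:\ \mathbb E\Delta\le\sigma^2}\mathcal E(\varrho).\tag{3}$$

*If $\epsilon_G\ge\epsilon_c$, this value is $\epsilon_G$. If $\Phi(-1/\sigma)<\epsilon_c$, it is strictly larger than $\epsilon_G$ for all large $\alpha$, even among noise laws with covariance exactly $\sigma^2I_d$.*

Since $\epsilon_G\downarrow\Phi(-1/\sigma)$ as $\alpha\to\infty$, the constant $\epsilon_c$ cannot be lowered. The matched-covariance experiments of [1] have $\sigma=1$, so $\epsilon_G\ge\Phi(-1)>\epsilon_c$. In that setting the Gaussian is, for the Bayes-optimal learner, the hardest of all noise laws at every $\alpha$.

With all labels and a bound on the covariance, knowledge of $P_d$ is unnecessary. Let $[u]_L$ denote $u$ clipped to $[-L,L]$.

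**Result 3.2.** *Let $\eta=1$. Uniformly over all laws with $\xi$ independent of $y$ and $\mathbb E[\xi\xi^\top]\preceq\sigma^2I_d$, the classifier*

$$x\mapsto\operatorname{sign}\sum_{i=1}^ny_i\,[x^\top x_i]_{d^{3/4}}$$

*has error at most $\bar\phi\big(\sigma^2(1+\sigma^2/\alpha)\big)+o(1)$. If $\epsilon_G\ge\epsilon_c$, this bound is $\epsilon_G+o(1)$, so the classifier is asymptotically minimax over this class.*

Both results are proved in Appendix C.

### 3.2 Infinite-covariance case

Take the inverse-Gamma law of [1], with shape $a$ and scale $c$. Its mean is infinite for $a\le1$. Here $\mathbb E[\Delta^{-1}]=a/c$, and $\sqrt{a\Delta/c}\,\zeta$ is a Student variable $t_{2a}$. For $\eta=1$, every noise law with this radial limit therefore satisfies the sharp bound

$$\limsup_d\epsilon^{\rm BO}(P_d)\le\mathbb P\Big(t_{2a}>a\sqrt{\tfrac{\alpha}{c(c+\alpha a)}}\Big).$$

In the Cauchy case $a=c=1/2$, the right side is $\frac12-\frac1\pi\arctan\sqrt{\alpha/(1+\alpha)}$.

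## 4 The threshold for learning from few labels

**Result 4.1.** *If $\alpha\,\mathbb E[\Delta^{-2}]>1$, there is $\epsilon_0<1/2$, depending only on $\alpha$ and $\varrho$, such that $\limsup_d\epsilon^{\rm BO}(P_d)\le\epsilon_0$ for every $\eta>0$ and every sequence satisfying (1). If $\alpha\,\mathbb E[\Delta^{-2}]\le1$, then $\mathcal E(\varrho)\to1/2$ as $\eta\to0$.*

*Proof.* In the first case we may assume $\mathbb E[\Delta^{-1}]<\infty$, since otherwise $q^\star=1$. We have $G_\eta\ge G_0$, and $G_0(s)/s\uparrow1$ as $s\downarrow0$. Monotone convergence gives $q_0>0$, independent of $\eta$, with $H(q_0)>0$. Hence $q^\star\ge q_0$, and Result 2.1 applies.

In the second case, $G_\eta(s)\le\eta+s$ gives $H(q)\le\alpha\eta\,\mathbb E[\Delta^{-1}]-q^2$. Hence $q^\star\to0$. ∎

If $\mathbb E\Delta\le\sigma^2$, then $\mathbb E[\Delta^{-2}]\ge\sigma^{-4}$. The Gaussian spectral threshold $\alpha>\sigma^4$ thus suffices for every noise law of that total variance.

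## 5 Conclusions and perspectives

For balanced mixtures with a random centroid, the failure of universality has a definite direction. Once the law of the norm is fixed, any further known structure in the noise can only help a Bayes-optimal learner. This gives one answer to the question, raised in [1], of which $\varrho$ to attach to a dataset: the law of $\|x\|^2/d$ yields the exact worst case.

The result has limits. It concerns the optimal rule, and the rule built in Appendix A need not be efficiently computable. The centroid must be independent of the noise. Condition (1) excludes i.i.d. entries of infinite variance, for which $\|\xi\|^2/d$ diverges. We have not treated $\eta=0$, unbalanced classes, or more than two classes.

## References

[1] U. Adomaityte, G. Sicuro, P. Vivo. Classification of heavy-tailed features in high dimensions: a superstatistical approach. arXiv:2304.02912, 2023.

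[2] F. Mignacco, F. Krzakala, Y. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. ICML, 2020.

[3] M. Lelarge, L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. CAMSAP, 2019.

[4] A. Montanari, B. Saeed. Universality of empirical risk minimization. COLT, 2022.

[5] Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborová. Universality laws for Gaussian mixtures in generalized linear models. NeurIPS, 2023.

[6] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Relat. Fields, 2018.

[7] X. Mai, Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. ICLR, 2025.

[8] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

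[9] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

[10] K. Takanami, T. Takahashi, Y. Kabashima. Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data. arXiv:2610.07637, 2026.

[11] T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. Allerton, 2015.

[12] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.

[13] J. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. AISTATS, 2022.

[14] M.-T. Nguyen, R. Couillet. Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. AISTATS, 2023.

[15] A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. IEEE Trans. Inf. Theory, 1996.

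[16] S. Shamai, S. Verdú. Worst-case power-constrained noise for binary-input channels. IEEE Trans. Inf. Theory, 1992.

[17] M. Azizoglu. Convexity properties in binary detection problems. IEEE Trans. Inf. Theory, 1996.

[18] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020. See also A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inf. Theory, 2022.

[19] W.-K. Chen, S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. Commun. Math. Phys., 2021.

[20] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab., 2015.

[21] L. Erdős, A. Knowles, H.-T. Yau, J. Yin. The local semicircle law for a general class of random matrices. Electron. J. Probab., 2013.

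[22] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. Inf. Inference, 2017.

[23] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proof of the upper bound

We write $\|\cdot\|_p$ for the $L^p$ norm, put $\alpha_d=n/d$, and take $d$ large. Two standard facts are used.

**(F1)** [23] Let a bounded or Gaussian vector $X$ be observed through $\sqrt sX+g$, possibly with side information, where $g$ is an independent standard Gaussian vector. The posterior covariance $\Gamma$ satisfies $\frac{d}{ds}\mathbb E\operatorname{tr}\Gamma=-\mathbb E\|\Gamma\|_F^2$.

**(F2)** [24] Let $v_i\in\mathbb R^d$ be independent, with $\|v_i\|^2\le L$ and $\sum_i\mathbb Ev_iv_i^\top\preceq MI_d$. Then $\mathbb P(\|\sum_iv_iv_i^\top\|\ge t)\le d\,(eM/t)^{t/L}$ for $t\ge eM$.

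### A.1 Cleaning the noise

Fix $R>0$. Let $\Pi$ project onto the eigenspaces of $\mathbb E[\xi\xi^\top\mathbf 1_{\Delta\le2R}]$ with eigenvalue at most $\ln d$. This matrix has trace at most $2Rd$, so $\operatorname{rank}\Pi=d-o(d)$. Put $\bar\xi=\Pi\xi\,\mathbf 1_{\Delta\le2R}$. For $T>0$ and an independent $g\sim\mathcal N(0,I_d)$, define

$$D(r)=\mathbb E[\bar\xi\mid\bar\xi+\sqrt Tg=r],\qquad z=\bar\xi-D(\bar\xi+\sqrt Tg),\qquad\delta=\|z\|^2/d.$$

The vector $z$ lies in the range of $\Pi$. Let $T_0=e^{\sqrt{\ln d}}$. This is $d^{o(1)}$, but it exceeds every power of $\ln d$.

**Lemma A.1.** *There is $T\in[T_0,2T_0]$ with the following properties.*

*(a) $\delta\le8R$, $\ \mathbb Ezz^\top\preceq(\ln d)I_d$, and $\|v^\top z\|_p\le2\sqrt{pT}\,\|v\|$ for all $v\in\mathbb R^d$ and $p\ge1$.*

*(b) $(\delta-\Delta)_+\to0$ in probability.*

*(c) Fix $\mu$ with $\|\mu\|\le2$. One can couple $g$ with a standard Gaussian $\hat g$, also independent of $(y,\xi)$, so that*

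$$\hat z=\bar\xi-D(\bar\xi+y\Pi\mu+\sqrt T\hat g)$$

*satisfies $\mathbb P(\hat z\ne z)\le T^{-1/2}$, $\ \|\hat z\|^2\le8Rd$ and $\mathbb E\hat z\hat z^\top\preceq3(\ln d)I_d$.*

*Proof.* (a) Both $\bar\xi$ and $D$ have norm at most $\sqrt{2Rd}$. Subtracting a conditional mean decreases the second-moment matrix. The $L^p$ bound follows from the identity

$$z=\sqrt T\,\big(\mathbb E[g\mid\bar\xi+\sqrt Tg]-g\big).$$

(b) Integrate (F1) over $s=1/T\in[1/(2T_0),1/T_0]$. For some $T$ in the stated range, $\mathbb E\|\Gamma\|_F^2\le4RdT_0$. Then

$$\mathbb E(D^\top z)^2=\mathbb E\,D^\top\Gamma D\le2Rd\sqrt{4RdT_0}=o(d^2).$$

Since $\bar\xi=z+D$, we have $\|z\|^2\le\|\xi\|^2+2|D^\top z|$.

(c) Given $y$, the laws of $g$ and $\hat g+y\Pi\mu/\sqrt T$ are within $T^{-1/2}$ in total variation. Couple them maximally. The density of the second law with respect to the first is

$$L=\exp\big(y\,g^\top\Pi\mu/\sqrt T-\|\Pi\mu\|^2/(2T)\big),$$

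and $\mathbb E[L\mathbf 1_{L>2}]\le e^{-cT}$ for an absolute $c>0$. For a unit vector $v$,

$$\mathbb E(v^\top\hat z)^2=\mathbb E[L(v^\top z)^2]\le2\ln d+8Rd\,e^{-cT}.\qquad∎$$

The learner replaces each sample by

$$u=\Pi x-D(\Pi x+\sqrt T\hat g),$$

using its own randomness $\hat g$. On the event $\{\|\mu\|\le2\}$, whose probability tends to one, $\|x\|^2\le Rd$ implies $\Delta\le2R$, and hence

$$u=y\Pi\mu+\hat z.\tag{4}$$

Training samples with $\|x\|^2>Rd$ will receive weight zero, so in the analysis we may use (4) for all of them. Given $\mu$, the couplings are performed independently across samples.

Let $Z$ and $\hat Z$ have columns $z_i$ and $\hat z_i$. By (F2),

$$\|Z\|\le\sqrt d\,\ln d,\qquad\|\hat Z\|\,\mathbf 1_{\|\mu\|\le2}\le\sqrt d\,\ln d,\tag{5}$$

except with probability smaller than any power of $1/d$. Both norms are always $O(d)$, so the exceptional event does not affect the moment bounds below.

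### A.2 An idealised cavity iteration

Represent $\mu=\frac{\sqrt{\alpha_d}}n\sum_{i=1}^nb_i$, with independent $b_i\sim\mathcal N(0,I_d)$. For $S\subset[n]$, let $\mu_S$ be the same sum restricted to $i\notin S$. The tuples $\omega_i=(y_i,\tilde y_i,\xi_i,g_i,b_i)$ are i.i.d., and $\omega$ denotes a fresh copy.

Let $\kappa=(\tilde y,\Delta,\delta)$. Consider finitely many functions $f_t(\kappa,h)$, not depending on $d$. Each is a polynomial in $h$ whose coefficients are bounded, Lipschitz in $(\Delta,\delta)$, and zero for $\Delta\ge R$. The first one, $f_0$, does not depend on $h$. Starting from $m_0=0$, define the deterministic quantities

$$\hat m_t=\mathbb E\big[y\,f_t(\kappa,ym_t+\sqrt\delta\zeta)\big],\qquad C_t=\alpha_d^{-1}\,\mathbb E\big[f_t(\kappa,ym_t+\sqrt\delta\zeta)^2zz^\top\big],$$

$$B_t=\Pi(\hat m_t^2I_d+C_t)^{-1/2},\qquad m_{t+1}=\hat m_t\operatorname{tr}B_t/d.\tag{6}$$

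Our choice of $f_t$ will ensure $\liminf_d\hat m_t>0$. Then $\|B_t\|=O(1)$ and $m_t\in[0,1]$. Note that $\Pi$ commutes with $C_t$. Put

$$F_t(\omega,w)=f_t(\kappa,ym_t+z^\top w),\qquad M_t(w)=\mathbb E[F_t(\omega,w)z].$$

The idealised iterates are $w^0_S=0$ and

$$w^{t+1}_S=\frac1n\sum_{i\notin S}B_t\Big[\hat m_t\sqrt{\alpha_d}\,b_i+F_t(\omega_i,w^t_{S\cup i})z_i-M_t(w^t_{S\cup i})\Big].\tag{7}$$

The vector $w^t_S$ depends only on the $\omega_j$ with $j\notin S$. The $i$-th summand has mean zero given all $\omega_j$ with $j\ne i$. All sets $S,K$ below have bounded size.

Write $X\prec r$ if $\|X\|_p\le d^\varepsilon r$ for every fixed $p\ge1$ and $\varepsilon>0$, and all large $d$. Call $X$ *negligible* if $X\prec1$ and $\mathbb E|X|=O(d^{-c})$ for some $c>0$. By Hölder's inequality, a negligible variable times one that is $\prec1$ is negligible. For $K$ disjoint from $S$, let

$$\nabla_KX_S=\sum_{K'\subset K}(-1)^{|K'|}X_{S\cup K'}.$$

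**Lemma A.2.** *Let $\omega$ be fresh, or equal to $\omega_i$ with $i\in S$. Then*

$$\|\nabla_Kw_S^t\|,\quad|\nabla_KF_t(\omega,w^t_S)|,\quad\|\nabla_KM_t(w^t_S)\|\ \prec\ n^{-|K|/2}.$$

*Proof.* Assume the first bound at step $t$; it is trivial for $t=0$. By independence and Lemma A.1(a), $z^\top\nabla_Kw_S^t\prec n^{-|K|/2}$. Such bounds pass to products through the rule

$$\nabla_j(XY)_S=(\nabla_jX_S)Y_S+X_{S\cup j}\nabla_jY_S.$$

This gives the second bound. The third follows from

$$\|\mathbb E[\varphi z]\|\le\sqrt{\ln d}\,\|\varphi\|_2,\tag{8}$$

applied to the expectation over the fresh sample.

Now apply $\nabla_K$ to (7), and abbreviate $F_i=F_t(\omega_i,w^t_{S\cup i})$. An index $i\in K$ contributes $\nabla_{K\setminus i}$ of its summand. Its norm is $\prec n^{-1}\sqrt d\,n^{-(|K|-1)/2}$, as required. For the other indices, (5) gives

$$\frac1n\Big\|\sum_i(\nabla_KF_i)z_i\Big\|\le\frac{\|Z\|}n\Big(\sum_i(\nabla_KF_i)^2\Big)^{1/2}\prec n^{-|K|/2}.$$

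Their $M_t$ terms obey the same bound by averaging. Their $b_i$ terms vanish unless $K=\emptyset$, in which case they sum to $\hat m_tB_t\mu_S$. ∎

**Lemma A.3.** *Let $t\ge1$, and let $\omega',\omega''$ be fresh. Conditionally on $(\omega',\omega'')$, every joint moment of $(z'^\top w^t_S,\ z''^\top w^t_S)$ differs negligibly from that of independent centred Gaussians with variances $\delta'$ and $\delta''$.*

*Proof.* We prove the claim for $t+1$, assuming it for $t$ when $t\ge1$, and drop the subscript $t$. By polarisation, it suffices to consider the $p$-th moment of $e^\top w_S^{t+1}$, where $e=\lambda'z'+\lambda''z''$ with fixed $\lambda',\lambda''$. Put $\bar e=Be/\sqrt d$, which has bounded norm. Then $e^\top w_S^{t+1}=\sum_{i\notin S}X_{i,S\cup i}$, where

$$X_{i,A}=\frac{\sqrt d}n\,\bar e^\top\big[\hat m\sqrt{\alpha_d}\,b_i+F(\omega_i,w^t_A)z_i-M(w^t_A)\big].$$

*Expansion.* Expand the $p$-th power over tuples $(i_1,\dots,i_p)$. Let $J$ be the set of values in a tuple, and $J_1$ the set of values that occur once. Then $2|J|\le p+|J_1|$. Write each factor as

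$$X_{i_l,S\cup i_l}=\sum_{K_l\subset J\setminus i_l}\nabla_{K_l}X_{i_l,\,S\cup(J\setminus K_l)}.$$

Among the samples in $J$, the term indexed by $K_l$ depends only on $i_l$ and $K_l$. It is centred in $\omega_{i_l}$, and by Lemma A.2 it is $\prec n^{-(1+|K_l|)/2}$. A product of such terms therefore has zero mean unless $J_1\subset\bigcup_lK_l$.

By exchangeability, tuples with the same pattern of coincidences contribute equally, and there are $O(n^{|J|})$ of them. A pattern, together with a choice of the $K_l$, thus contributes

$$\prec n^{|J|-p/2-\sum_l|K_l|/2}\le1.\tag{9}$$

*Patterns with $J_1\ne\emptyset$.* Write each occurrence of $M$ as an average over its own fresh sample. The contribution becomes a bounded number of terms

$$\Psi(e)=\mathbb E\Big[A\prod_{l=1}^p\bar e^\top v_l\ \Big|\ e\Big].$$

Here $A\prec1$, and $(A,v_1,\dots,v_p)$ is independent of $e$. Each $v_l$ is $b_{i_l}$, $z_{i_l}$ or a fresh copy of $z$. If $i_k\in J_1$, then $v_k$ is independent of the other $v_l$.

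Let $U=\mathbb E_e[\Psi(e)\prod_l\bar e^\top v_l]$, so that $\mathbb E\Psi^2=\mathbb E[AU]\le\|A\|_2\|U\|_2$. With independent copies $e_1,e_2$ of $e$,

$$\mathbb EU^2=\mathbb E_{e_1,e_2}\Big[\Psi(e_1)\Psi(e_2)\ \bar e_1^\top\mathbb E[v_kv_k^\top]\bar e_2\ \ \mathbb E_v\prod_{l\ne k}(\bar e_1^\top v_l)(\bar e_2^\top v_l)\Big].$$

By Lemma A.1(a), applied to $e_1$ given $e_2$, we have $\bar e_1^\top\mathbb E[v_kv_k^\top]\bar e_2\prec d^{-1/2}$. All other factors are $\prec1$. Hence $\Psi$ is negligible.

*Patterns with $J_1=\emptyset$.* By (9), these are negligible unless every value occurs exactly twice and every $K_l$ is empty. Then $p$ is even. Given $e$ and $w=w^t_{S\cup J}$, the factors belonging to different values are independent. Up to a negligible error, the pairings contribute $(p-1)!!\,\mathbb E[V^{p/2}\mid e]$, where

$$V=\hat m^2\|\bar e\|^2+\alpha_d^{-1}\mathbb E_\omega\big[F(\omega,w)^2(\bar e^\top z)^2\big]-\alpha_d^{-1}\big(\bar e^\top M(w)\big)^2.$$

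The last term is negligible, because $\bar e^\top M(w)\prec d^{-1/2}$. For the middle term, let

$$\theta(\omega,w)=F(\omega,w)^2-\mathbb E_\zeta f(\kappa,ym+\sqrt\delta\zeta)^2.$$

With two further fresh samples $\omega_*$ and $\omega_{**}$,

$$\mathbb E\Big(\mathbb E_\omega\big[\theta(\omega,w)(\bar e^\top z)^2\big]\Big)^2=\mathbb E\Big[(\bar e^\top z_*)^2(\bar e^\top z_{**})^2\,\mathbb E_w\big[\theta(\omega_*,w)\theta(\omega_{**},w)\big]\Big].$$

The inner expectation is negligible by the induction hypothesis. For $t=0$ it is zero, since $\theta=0$. Up to a negligible error, therefore,

$$V=\bar e^\top(\hat m^2I_d+C)\bar e=\|\Pi e\|^2/d=\|e\|^2/d.$$

Finally, $z'^\top z''/d\prec d^{-1/2}$, so $\|e\|^2/d$ differs negligibly from $\lambda'^2\delta'+\lambda''^2\delta''$. ∎

**Lemma A.4.** *The following two variables are negligible:*

$$\frac1n\sum_{i\notin S}y_iF_t(\omega_i,w^t_{S\cup i})-\hat m_t,\qquad\mu^\top w^{t+1}_S-m_{t+1}.$$

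*Proof.* Both are $\prec1$ by Lemma A.2. Expand the square of the first. In the term indexed by $i\ne j$, replace both iterates by $w^t_{S\cup\{i,j\}}$, at a cost $\prec n^{-1/2}$. Lemma A.3 and the definition of $\hat m_t$ then show that this term has mean $O(d^{-c})$. For $t=0$ the terms are simply independent.

For the second variable, (7) gives

$$\mu^\top w_S^{t+1}=\hat m_t\,\mu^\top B_t\mu_S+\frac1n\sum_{i\notin S}\mu^\top B_t\big[F_t(\omega_i,w^t_{S\cup i})z_i-M_t(w^t_{S\cup i})\big].$$

The Gaussian quadratic form differs from $m_{t+1}$ by $\prec d^{-1/2}$. Each term of the remaining sum is $\prec1$. In the $(i,j)$ term of its square, replace $\mu$ by $\mu_{\{i,j\}}$ and both iterates by $w^t_{S\cup\{i,j\}}$, again at a cost $\prec n^{-1/2}$. For $i\ne j$, the resulting term has mean zero. ∎

### A.3 The classifier

Iteration (7) uses unobserved variables. We now show that the learner can follow it. Let

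$$\hat f_t(\kappa,h)=f_t(\kappa,[h]_{\ln d}),\qquad\hat M_t(w)=\mathbb E\big[\hat f_t(\kappa,ym_t+z^\top w)z\big],$$

and let $\hat\kappa_i=(\tilde y_i,\|x_i\|^2/d,\|u_i\|^2/d)$. Define $\hat w^0_S=0$ and

$$\hat w_S^{t+1}=\frac1n\sum_{i\notin S}B_t\Big[\hat f_t(\hat\kappa_i,u_i^\top\hat w^t_{S\cup i})\,u_i-\hat M_t(\hat w^t_{S\cup i})\Big].\tag{10}$$

This uses only the data, the law $P_d$ and the learner's randomness. Call $X$ *small* if $\|X\mathbf 1_{\|\mu\|\le2}\|_2=O((\ln d)^{-A})$ for every $A$. Negligible variables are small. Smallness survives multiplication by any power of $\ln d$.

**Lemma A.5.** *$\|\hat w^t_S-w^t_S\|$ is small.*

*Proof.* We use induction on $t$. The supremum and Lipschitz constant of $\hat f_t$ are bounded by a power of $\ln d$. Write $\hat F_i=\hat f_t(\hat\kappa_i,u_i^\top\hat w)$ and $F_i=F_t(\omega_i,w)$, where $\hat w=\hat w^t_{S\cup i}$ and $w=w^t_{S\cup i}$. The difference $\hat F_i-F_i$ is small, for the following reasons.

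- By Lemma A.3, $z_i^\top w$ has bounded moments of every order. Replacing $f_t$ by $\hat f_t$ in $F_i$ therefore causes a small error.
- The event $\hat z_i\ne z_i$ has probability at most $T^{-1/2}$, so its contribution is small.
- If $\hat z_i=z_i$, then $\hat\kappa_i$ and $\kappa_i$ differ by $O(d^{-1/2})$ once their second entries are capped at $R$. Also, since $\hat w$ lies in the range of $\Pi$,
$$u_i^\top\hat w-(y_im_t+z_i^\top w)=y_i(\mu^\top w-m_t)+(y_i\mu+z_i)^\top(\hat w-w).$$
The first term is small by Lemma A.4. The second is small by induction, because $z_i$ is independent of $(\mu,\hat w,w)$ and $\mathbb Ez_iz_i^\top\preceq(\ln d)I_d$.

The same estimates, together with (8), show that $\|\hat M_t(\hat w)-M_t(w)\|$ is small. By (4),

$$\frac1n\sum_i\hat F_iu_i-\frac1n\sum_iF_iz_i=\Big(\frac1n\sum_iy_i\hat F_i\Big)\Pi\mu+\frac1n\sum_i(\hat F_i-F_i)z_i+\frac1n\sum_{i:\,\hat z_i\ne z_i}\hat F_i(\hat z_i-z_i).$$

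By Lemma A.4, the first term differs from $\hat m_t\Pi\mu_S$ by a small error. The second is small by (5). The third has norm at most

$$n^{-1}\big(\|Z\|+\|\hat Z\|\big)\,\sup|\hat f_t|\ \#\{i:\hat z_i\ne z_i\}^{1/2},$$

which is small as well. Comparing (7) with (10), and using $B_t\Pi=B_t$, completes the induction. ∎

The learner predicts $\operatorname{sign}(u_0^\top\hat w^t_\emptyset)$. Suppose that $m_t\to\bar m_t>0$. On $\{\|x_0\|^2\le Rd\}$, the estimates above give

$$u_0^\top\hat w^t_\emptyset=y_0\bar m_t+z_0^\top w^t_\emptyset+o_{\mathbb P}(1).$$

By Lemma A.3 and the method of moments, the law of $z_0^\top w^t_\emptyset$ given $\omega_0$ is within Lévy distance $o_{\mathbb P}(1)$ of $\mathcal N(0,\delta_0)$. Lemma A.1(b) now yields

$$\limsup_d\epsilon^{\rm BO}(P_d)\le\mathbb E\,\Phi(-\bar m_t/\sqrt\Delta)+\varrho([R,\infty)).\tag{11}$$

### A.4 Choice of the nonlinearities

Work along a subsequence that attains $\limsup_d\epsilon^{\rm BO}(P_d)$. Refining it, assume that $(y,\Delta)$ converges jointly in law and, step by step, that $m_t\to\bar m_t$.

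Let $\chi$ be a Lipschitz function with $0\le\chi(\Delta)\le1/\Delta$, vanishing for $\Delta\ge R$, and with $\mathbb E\chi>0$. Define

$$\beta_\chi(q)=\mathbb E[\chi(\Delta)G_\eta(q/\Delta)],\qquad\Theta_\chi(q)=\frac{\alpha\beta_\chi(q)}{1+\alpha\beta_\chi(q)},$$

with $\beta_\chi(0)=\eta\,\mathbb E\chi$. For a polynomial $\pi(\tilde y,\Delta,h)$, take

$$f_t(\kappa,h)=\chi(\Delta)\,\mathbb E_{\zeta'}\,\pi\big(\tilde y,\Delta,h+\sqrt{(\Delta-\delta)_+}\,\zeta'\big),\qquad\zeta'\sim\mathcal N(0,1).$$

Only even powers of the square root survive the average, so $f_t$ has the form required in Section A.2. The variable $\sqrt\delta\zeta+\sqrt{(\Delta-\delta)_+}\zeta'$ is conditionally Gaussian, with variance $\max(\Delta,\delta)=\Delta+o_{\mathbb P}(1)$. Evaluating $\pi$ at $h=y\bar m_t+\sqrt\Delta\zeta$, we obtain

$$\hat m_t\to\mathbb E[y\chi\pi],\qquad\limsup_d\operatorname{tr}C_t/d\le\alpha^{-1}\mathbb E[\Delta\chi^2\pi^2].$$

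The second bound uses Jensen's inequality in $\zeta'$.

The function $c\mapsto(\hat m_t^2+c)^{-1/2}$ is convex, and $\Pi$ removes $o(d)$ dimensions. Applying Jensen's inequality to the eigenvalues of $C_t$ in (6) gives

$$m_{t+1}\ge\frac{\hat m_t}{\sqrt{\hat m_t^2+\operatorname{tr}C_t/d}}-o(1).\tag{12}$$

This is the step at which isotropic noise is the worst case.

For $t=0$, take $\pi=\tilde y$. Since $\Delta\chi^2\le\chi$, (12) gives $\bar m_1^2\ge\Theta_\chi(0)$. If $\mathbb E[\Delta^{-1}]=\infty$, we can make $\Theta_\chi(0)$ arbitrarily close to $1$ with $R$ arbitrarily large, and (11) finishes the proof.

Suppose now that $\mathbb E[\Delta^{-1}]<\infty$, and let $t\ge1$. Let $\psi=\tilde y$ when $\tilde y\ne0$, and $\psi=\tanh(\bar m_th/\Delta)$ otherwise. Then

$$\mathbb E[y\psi\mid y,\Delta]=\mathbb E[\psi^2\mid y,\Delta]=G_\eta(\bar m_t^2/\Delta).$$

Hence $\mathbb E[y\chi\psi]=\beta_\chi(\bar m_t^2)>0$ and $\mathbb E[\Delta\chi^2\psi^2]\le\beta_\chi(\bar m_t^2)$. On $\{\Delta\le R\}$, the law of $(\tilde y,\Delta,h)$ has exponential moments, so polynomials are dense in its $L^2$ space. Taking $\pi$ close to $\psi$ in (12) gives, for any prescribed $\varepsilon>0$,

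$$\bar m_{t+1}^2\ge\Theta_\chi(\bar m_t^2)-\varepsilon.$$

As $R\to\infty$ and $\chi\uparrow1/\Delta$, the map $\Theta_\chi$ converges uniformly to $\hat q/(1+\hat q)$. This limit is continuous and nondecreasing, and its iterates from $0$ converge to $q^\star$. Thus, for any $q<q^\star$ and all large $R$, finitely many steps give $\bar m_t^2>q$. By (11), $\limsup_d\epsilon^{\rm BO}(P_d)\le\mathcal E(\varrho)$. ∎

## B The Bayes-optimal error of the superstatistical model

It remains to prove $\liminf_d\epsilon^{\rm BO}(P_d^\varrho)\ge\mathcal E(\varrho)$. Extra information can only help the learner, so we reveal all the variances $\Delta_i$. If $\mathbb E[\Delta^{-1}]=\infty$, we also reveal $\mu$. The error is then $\mathbb E\Phi(-\|\mu\|/\sqrt\Delta)\to\mathcal E(\varrho)$.

Assume from now on that $\mathbb E[\Delta^{-1}]<\infty$. The rescaled samples are $x_i/\sqrt{\Delta_i}=v_i^*\mu^*+g_i$, where $v_i^*=y_i/\sqrt{\Delta_i}$ and stars mark true values.

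**Concentration of overlaps.** Give the learner $N\ge n$ samples and an additional observation $\sqrt{\lambda d}\,\mu^*+g$. Let $\langle\cdot\rangle_N$ denote the posterior average, and let $w_N$ and $\Gamma_N$ be the posterior mean and covariance of $\mu$. By (F1) and the orthogonality of martingale increments,

$$\int_0^\infty\mathbb E\|\Gamma_N\|_F^2\,d\lambda\le\frac1d,\qquad\sum_N\mathbb E\|w_{N+1}-w_N\|^2\le1.$$

Averaging over $\lambda\in[0,d^{-1/2}]$ and $N\in[n,n+\sqrt d]$, we can choose both so that

$$\mathbb E\|\Gamma_N\|_F^2+\mathbb E\|\Gamma_{N+1}\|_F^2+\mathbb E\|w_{N+1}-w_N\|^2\to0.$$

Let $Q=\|w_N\|^2$ and $Q'=\|w_{N+1}\|^2$, so that $Q-Q'\to0$ in $L^1$. Take independent draws $\mu^1,\mu^2$ from either posterior, with mean $w$. Then

$$\mu^{1\top}\mu^2-\|w\|^2,\qquad\mu^{1\top}w-\|w\|^2,\qquad\|\mu^1\|^2-1$$

all tend to zero in probability. Each draw is marginally $\mathcal N(0,I_d/d)$, so these variables have bounded exponential moments of every fixed order. Since $Q\le\langle\|\mu\|^2\rangle_N$, we also have $(Q-1)_+\to0$ in $L^1$.

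**A new sample.** Given the data and its own value of $v$, a new rescaled sample has density $\langle e^{v\mu^\top r-v^2\|\mu\|^2/2}\rangle_N$ at $r$, relative to $\mathcal N(0,I_d)$. Its squared $L^2$ distance from the relative density of $\mathcal N(vw_N,I_d)$ is

$$\big\langle e^{v^2\mu^{1\top}\mu^2}\big\rangle_N-2\big\langle e^{v^2\mu^{1\top}w_N}\big\rangle_N+e^{v^2Q}.$$

This tends to zero in probability for each $v$. In total variation, the new sample therefore behaves as if the centroid were known and equal to $w_N$. Bayes risks for bounded losses are continuous in total variation, so

$$\epsilon^{\rm BO}(P_d^\varrho)\ge\mathbb E\,\Phi(-\sqrt{Q/\Delta})-o(1),\tag{13}$$

with $\Delta$ independent of $Q$. Applying the same argument to the squared loss gives

$$\mathbb E\big[\langle y_{N+1}\rangle_{N+1}^2\ \big|\ Q,\Delta_{N+1}\big]=G_\eta(Q/\Delta_{N+1})+o_{\mathbb P}(1).\tag{14}$$

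**The fixed-point equation.** We have $\mathbb EQ'=\mathbb E[\mu^{*\top}w_{N+1}]$. Gaussian integration by parts in $\mu^*$ gives

$$\mathbb EQ'=\frac1d\sum_{i=1}^{N+1}\mathbb E\Big[v_i^*\big\langle v_i(\|\mu\|^2-\mu^\top w_{N+1})\big\rangle_{N+1}\Big]+\lambda\,\mathbb E\operatorname{tr}\Gamma_{N+1}.$$

Replace $\|\mu\|^2-\mu^\top w_{N+1}$ by $1-Q'$. Then use exchangeability, the identity $\mathbb E[v_i^*\mid\text{data}]=\langle v_i\rangle_{N+1}$, the convergence $Q-Q'\to0$, and (14). Each error term tends to zero in $L^1$ and has bounded conditional mean given the variances. It therefore still vanishes after multiplication by the integrable weight $|v_i^*v_i|=1/\Delta_i$. We obtain

$$\mathbb EQ=\mathbb E[(1-Q)\hat q(Q)]+o(1).$$

Equivalently, $\mathbb EH(Q\wedge1)\to0$. Concavity of $H$ gives $H(\mathbb E[Q\wedge1])\ge-o(1)$, and hence $\limsup_d\mathbb EQ\le q^\star$. The function $q\mapsto\Phi(-\sqrt{q/\Delta})$ is convex and decreasing, so Jensen's inequality in (13) gives the lower bound. With Appendix A, this proves Result 2.1. ∎

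## C The finite-covariance case

### C.1 Proof of Result 3.1

Under $\mathbb E\|\xi\|^2\le\sigma^2d$, the radial laws are tight, and every limit point has mean at most $\sigma^2$. Result 2.1, applied along subsequences, gives "$\le$" in (3). The laws $P_d^\varrho$ give "$\ge$".

We next show that $k(s)=s^2G_0(s)$ is convex. Let $W=\operatorname{sech}^2(s+\sqrt s\zeta)$ be the posterior variance of a uniform sign observed at signal-to-noise ratio $s$. The posterior mean $\tau$ solves $d\tau=(1-\tau^2)\,dB_s$ for a Brownian motion $B$. Itô's formula gives

$$1-G_0=\mathbb EW,\qquad G_0'=\mathbb EW^2,\qquad G_0''=\mathbb E[4(1-W)W^2-2W^3]\ge-2G_0'.$$

Thus $k''\ge2[G_0-s(s-2)G_0']$, which is nonnegative for $s\le2$. For $s>2$, the bound $G_0'\le1-G_0$ gives

$$k''\ge2\big[1-(s-1)^2(1-G_0)\big].$$

Moreover, $1-G_0=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\zeta)\le e^{-s/2}\sqrt{\pi/(2s)}$. Therefore

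$$(s-1)^2(1-G_0)\le\sqrt{\pi/2}\,(s-1)^{3/2}e^{-s/2}\le\sqrt{\pi/2}\;3^{3/2}e^{-2}<1,$$

and $k$ is convex.

It follows that $s^2G_\eta(s)$ is convex. Taking its perspective shows that $\Delta\mapsto G_\eta(q/\Delta)/\Delta$ is convex, and this function is also decreasing. If $\mathbb E\Delta\le\sigma^2$, Jensen's inequality shows that $\hat q$ is at least its Gaussian counterpart. Hence $q^\star\ge q_G$, where $q_G$ solves (2) for $\varrho=\delta_{\sigma^2}$. Consequently,

$$\mathcal E(\varrho)\le\mathbb E\,\phi(\Delta/q_G)\le\bar\phi(\sigma^2/q_G).$$

Since $\epsilon_G=\phi(\sigma^2/q_G)$, the condition $\epsilon_G\ge\epsilon_c$ means $\sigma^2/q_G\ge v_c$. The right side then equals $\epsilon_G$.

If $\Phi(-1/\sigma)<\epsilon_c$, then $\sigma^2<v_c$. Let $\varrho$ put mass $\sigma^2/v_c$ at $v_c$ and the rest at $0$. The law $P^\varrho_d$ has noise covariance $\sigma^2I_d$ and $q^\star=1$. Its error is

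$$\mathcal E(\varrho)=\bar\phi(\sigma^2)>\phi(\sigma^2)=\lim_{\alpha\to\infty}\epsilon_G.\qquad∎$$

### C.2 Proof of Result 3.2

Take any sequence of laws in the class, and write $[\cdot]$ for clipping at $d^{3/4}$. Condition on $\mu$ and on the test point $x=y\mu+\x=y\mu+\xi$. Let

$$b=\mu^\top x=y\|\mu\|^2+\mu^\top\xi=O_{\mathbb P}(1),\qquad A_i=x^\top\xi_i.$$

The normalised score is $\frac1n\sum_iy_i[A_i+y_ib]$. Its terms are conditionally i.i.d. and bounded by $d^{3/4}/n\to0$.

Since $y_i$ is independent of $A_i$, the score has conditional mean $\frac12\mathbb E\big([A_1+b]-[A_1-b]\big)$. Chebyshev's inequality, with $\mathbb EA_1^2\le\sigma^2\|x\|^2=O_{\mathbb P}(d)$, shows that this mean is $b+o_{\mathbb P}(1)$.

The conditional $L^2$ distance between $A_1+y_1b$ and $\xi^\top\xi_1$ is at most $\sigma\|\mu\|+|b|$. The conditional variance of the score is therefore $V(\xi)+o_{\mathbb P}(1)$, where

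$$V(\xi)=\frac1n\,\mathbb E\big([\xi^\top\xi_1]^2\mid\xi\big)\le\sigma^2\Delta/\alpha_d.$$

Given $\xi$, the variable $\mu^\top\xi$ is exactly $\mathcal N(0,\Delta)$. By Lindeberg's theorem, the law of the score given $(y,\xi)$ is within Lévy distance $o_{\mathbb P}(1)$ of $\mathcal N(y,\Delta+V(\xi))$. The error is thus at most

$$\mathbb E\,\phi\big(\Delta(1+\sigma^2/\alpha)\big)+o(1)\le\bar\phi\big(\sigma^2(1+\sigma^2/\alpha)\big)+o(1).$$

The sequence of laws was arbitrary, so the bound is uniform. For $\eta=1$ we have $\sigma^2/q_G=\sigma^2(1+\sigma^2/\alpha)$. The limiting bound therefore equals $\epsilon_G$ when $\epsilon_G\ge\epsilon_c$, and by Result 2.1 no rule does better on Gaussian noise. ∎
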